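# Which Sensory Distortions Can a Body Schema Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns its body schema by watching its hand can compensate for some sensor errors by adopting a false body. We determine for which bodies this is possible. We consider serial chains of $n\ge3$ revolute joints in which consecutive axes are distinct and the hand is off the last axis. Vision may be distorted by any local diffeomorphism of space, and each joint reading by any diffeomorphism of its own range. Outside three explicit families of chains, a schema that fits exactly on an open set of postures is a similar copy of the true body. The visual distortion is then a similarity, and the joint readings are correct up to sign and offset. The humanoid arm with a spherical shoulder and an elbow is one of the exceptions. For almost every chain with $n\ge4$, we also show that one uncalibrated central camera suffices and that, with exact joint readings, the fitting error linearly bounds the distance from the distortion to the similarities. For almost every chain with $n\ge5$, the order of the joints is determined as well.

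## 1. Introduction

Hersch, Sauser and Billard [7] let a humanoid learn the positions and orientations of its joints by comparing the seen position of its hand with the position predicted from its joint angles. They call the result a *subjective* body schema, because it has to agree with the sensors and need not agree with the physical body. One of their motivations is prism adaptation, and one expected benefit is that the schema compensates for errors of visual calibration.

This raises the question of how subjective such a schema can be. If vision is shifted, rotated, mirrored or uniformly magnified, the learner can apply the same transformation to its model of itself and never notice. Could it also hide a stretch, a lens distortion or a nonlinear joint encoder by imagining a different body? Could an error of vision cancel an error of proprioception?

We answer these questions for serial revolute chains. For most chains with at least four joints, nothing can be hidden beyond similarities and the signs and offsets of the angles. Agreement between two senses, neither of them calibrated, then determines the Euclidean geometry of the explored space up to scale.

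Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 applies them to humanoid limbs. Sections 6 and 7 discuss their scope and conclude. The proofs are in the appendices.

## 2. Related work

Robots can be calibrated without external measuring devices. Bennett and Hollerbach [2] use closed kinematic loops, and Bennett, Geiger and Hollerbach [1] calibrate an arm together with a camera system. Such methods are surveyed in [9] and compared on a humanoid in [14]. They describe the sensors by finitely many parameters, and identifiability is usually tested locally, by the rank of a Jacobian. The recent self-model of Chen and Tan [4] uses calibrated cameras and external pose measurements to obtain metric axes.

A second line of work, going back to Poincaré, asks what an agent can learn about space from uninterpreted signals. Philipona, O'Regan and Nadal [13] recover its dimension. Laflaquière *et al.* [11] recover the topology of a sensor's poses from the sets of postures that give equal sensations. Laflaquière and Garcia Ortiz [10] obtain metric structure up to an affine map, provided that the environment undergoes rigid displacements. These works do not assume that the body is a revolute chain.

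The closest idea to part of our proof comes from computer vision. A central camera with arbitrary smooth distortion can be calibrated from the image flows of pure rotations [12, 5]. In the same spirit, we use the Lie algebra generated by rotational flows. The subalgebras that occur are familiar from mechanism theory [8].

Our setting differs in that both senses are nonparametric, only one point is observed, and nothing moves except the robot. The conclusion is global in the parameters of the schema, and all exceptional bodies are listed. To our knowledge, this classification is new even when the joint readings are exact.

## 3. A body schema under distorted senses

### 3.1. Kinematic chains

A *chain* consists of oriented lines $L_1,\dots,L_n$ in $\mathbb R^3$ and a point $x$, the hand. If $g_i(t)$ is the rotation by $t$ about $L_i$, its kinematic function is [3]

$$K(\theta)=g_1(\theta_1)\cdots g_n(\theta_n)\,x. \tag{1}$$

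This is the model of [7]: the line $L_i$ passes through $\mathbf l_1+\dots+\mathbf l_i$ with direction $\mathbf a_i$, and $x=\mathbf l_1+\dots+\mathbf l_n+\mathbf v_n$. Positions are expressed in the frame of the visual sensor.

At posture $\theta$, axis $i$ is $L_i(\theta)=g_1(\theta_1)\cdots g_{i-1}(\theta_{i-1})L_i$. Any posture can be made the zero posture by using these lines and the point $K(\theta)$.

A chain is *reduced* if consecutive axes are different as unoriented lines and $x\notin L_n$. This only excludes duplicated joints and a last joint that does not move the hand. Lines form a *bundle* if they share a point or are all parallel. Whether a run of consecutive axes is a bundle does not depend on the posture.

### 3.2. Distortions

The robot explores a *box* $U$ of postures, that is, a product of bounded open intervals, which may be arbitrarily small. A *distortion* consists of:

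- a smooth map $\Phi$ into $\mathbb R^3$, defined near $K(U)$, with invertible Jacobian;
- a map $\psi(\theta)=(\psi_1(\theta_1),\dots,\psi_n(\theta_n))$, with each $\psi_i$ smooth and $\psi_i'\ne0$.

The robot sees $\Phi(K(\theta))$ and feels $\psi(\theta)$. A *schema* is any chain $\hat K$ with $n$ joints, reduced or not. It *absorbs* the distortion if

$$\hat K(\psi(\theta))=\Phi(K(\theta))\qquad\text{for all }\theta\in U. \tag{2}$$

A *similarity* is a map $S(p)=sQp+b$ with $s>0$ and $Q$ orthogonal. The distortion is *trivial* if $\Phi$ agrees on $K(U)$ with a similarity $S$ and $\psi_i(t)=\pm t+\text{const}$ for every $i$. Trivial distortions can always be absorbed. For reduced $K$, the axes of the absorbing schema are then the lines $S(L_i(\theta))$, since each is the axis of a circle traced by the hand.

We call $K$ *self-calibrating* if, on every box, only trivial distortions can be absorbed.

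## 4. Self-calibrating chains

### 4.1. Both senses distorted

A reduced chain with $n\ge3$ is *exceptional* if $L_1,\dots,L_n$ is not a bundle and one of the following holds.

- **(A)** $n=3$, or $L_2,\dots,L_n$ is a bundle.
- **(B)** $L_1,\dots,L_{n-1}$ pass through a point $O$.
- **(C)** $L_1,\dots,L_{n-1}$ are parallel, and the direction of $L_n$ is perpendicular to theirs.

**Theorem 1.** *A reduced chain with $n\ge3$ joints is self-calibrating if and only if it is not exceptional.*

In particular, almost every chain with $n\ge4$ is self-calibrating, as is every reduced planar or spherical chain with $n\ge3$. Appendix A contains the proof. The remaining theorems are proved in Appendix B.

### 4.2. Exact proprioception

If only vision is distorted, the list becomes shorter.

**Theorem 2.** *Let $K$ be reduced, with $n\ge3$. Some nontrivial distortion with $\psi=\mathrm{id}$ can be absorbed on some box if and only if $K$ is exceptional of type (A), or is exceptional of type (B) with $K(\theta)=O$ for some $\theta\in\mathbb R^n$.*

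Two chains with the same self-motions, meaning that their Jacobians have equal kernels on an open set, are locally related by such a distortion. Outside these two cases, the self-motions of a chain therefore determine it up to similarity.

### 4.3. Approximate fit

A learned schema never fits exactly. Let $\|\cdot\|$ be the norm of $L^2(U)$. Up to a constant factor, $\|\Phi\circ K-\hat K\|^2$ is the expected loss of [7] under uniform exploration.

**Theorem 3.** *Let $K$ be reduced. Suppose that for some $m\le n-2$ neither $L_1,\dots,L_m$ nor $L_m,\dots,L_n$ is a bundle. There is a constant $C=C(K,U)$ such that, for every Borel map $\Phi:\mathbb R^3\to\mathbb R^3$ and every schema $\hat K$,*

$$\inf_{S\text{ similarity}}\big(\|\Phi\circ K-S\circ K\|+\|\hat K-S\circ K\|\big)\le C\,\|\Phi\circ K-\hat K\|. \tag{3}$$

Here proprioception is exact, but $\Phi$ need not be continuous or invertible. Adapting all the joints thus beats fitting a single similarity by at most a constant factor. The form of (3) is modelled on rigidity estimates in elasticity [6].

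### 4.4. A single camera

Let $\pi(p)=p/|p|$ be the projection of a central camera at the origin.

**Theorem 4.** *Let $K$ be reduced, with $n\ge4$, not exceptional, and such that its axes are not a bundle. Assume $0\notin L_1$. Suppose that $K$ and $\hat K\circ\psi$ do not vanish on $U$ and that*

$$\pi(\hat K(\psi(\theta)))=\varphi(\pi(K(\theta)))\qquad(\theta\in U), \tag{4}$$

*where $\psi$ is as in Section 3.2 and $\varphi$ is a local diffeomorphism between open subsets of the sphere. Then $\psi_i(t)=\pm t+\mathrm{const}$, and $\hat K\circ\psi=S\circ K$ for a similarity $S$ fixing the origin.*

### 4.5. Unknown order of the joints

In [7] the order of the joints is supplied to the learner. Usually it is implied by the data.

**Theorem 5.** *Let $K$ be reduced. Suppose that for some $m\le n-3$ neither $L_1,\dots,L_m$ nor $L_{m+1},\dots,L_n$ is a bundle. If (2) holds for a schema that composes its $n$ rotations in an arbitrary order, then that order is the true one and the distortion is trivial.*

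The hypotheses of Theorems 3 and 4 hold for almost every chain with $n\ge4$. That of Theorem 5 holds for almost every chain with $n\ge5$.

## 5. Humanoid examples

### 5.1. An arm seen from the trunk

Consider a reduced arm with three shoulder axes through $O=0$ and an elbow axis that misses $O$. It is of type (B). Suppose that the elbow moves the hand in a plane through $O$, which we identify with $\mathbb C$. Then the hand follows $c(t)=\lambda+\mu e^{it}$, where $\lambda$ and $\mu$ are the lengths of the upper arm and forearm.

If $\lambda>\mu$, set

$$\Phi(p)=(\lambda^2-\mu^2)\frac{p}{|p|^2},\qquad e^{i\psi_4(t)}=-\frac{\mu+\lambda e^{-it}}{\lambda+\mu e^{-it}}.$$

Then $\Phi(c(t))=c(\psi_4(t))$, and $\Phi$ commutes with the shoulder rotations. Vision turns the reachable shell inside out and the elbow sensor exchanges extension with flexion, yet the two senses agree at every posture.

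If $\lambda=\mu$, a distortion of vision alone can be hidden. For $0<\delta<\pi/2$, compare

$$c(t)=2\lambda\cos(t/2)\,e^{it/2},\qquad \hat c(t)=\lambda\big(e^{-i\delta}+e^{i(t+\delta)}\big)=2\lambda\cos(t/2+\delta)\,e^{it/2}. \tag{5}$$

For $0<t<\pi-2\delta$ these points lie on the same ray from $O$. Their distances from $O$ are related by

$$f(r)=r\cos\delta-\sqrt{4\lambda^2-r^2}\,\sin\delta. \tag{6}$$

A schema that misjudges the elbow angle by $2\delta$ therefore absorbs the nonlinear distortion $p\mapsto f(|p|)\,p/|p|$ exactly.

### 5.2. An arm seen from a moving head

Now let the cameras sit on a head, so that the chain begins with neck joints. Assume that it is reduced and that some neck axis misses $O$. Then neither $L_1,\dots,L_{n-2}$ nor $L_{n-2},L_{n-1},L_n$ is a bundle, so Theorems 1 and 3 apply. Moving this neck joint, over however small a range, removes every nontrivial ambiguity.

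## 6. Discussion

For a self-calibrating body, a subjective schema that fits exactly is objective up to similarity. This limits what adaptation can achieve. A non-uniform stretch of a three-dimensional workspace, for instance, cannot be absorbed by any choice of axes and links. Stretches are among the distortions to which people are reported to adapt (see [7], Section 3). An exact account of that adaptation on an open set of postures would need an adaptive sensory map in addition to the chain.

The same fact helps calibration. Arbitrarily flexible lens and encoder corrections, as long as they are diffeomorphisms, can be learned together with a self-calibrating chain without creating false exact solutions. The assumption of revolute joints supplies the metric information that [10] obtains from displacements of the environment.

Our results concern which schemas fit, and do not say whether a learning rule finds them. The constant in (3) is not explicit, and stability is proved only for exact proprioception. We do not treat prismatic joints or sensors that mix several joint angles.

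## 7. Conclusion

Among reduced revolute chains with at least three joints, exactly three families can hide a nontrivial distortion of their senses. For all the others, consistency between vision and proprioception calibrates both, up to a similarity of space and the signs and offsets of the angles. The four-joint humanoid arm is exceptional when seen from the trunk, and becomes self-calibrating when seen from a head that turns about an axis missing the shoulder.

## Appendix A. Proof of Theorem 1

We regard $\mathfrak{se}(3)$ as the Lie algebra of vector fields $p\mapsto\omega\times p+v$. A nonzero element vanishes at most on a line. A *rotation field* has $|\omega|=1$ and $\omega\cdot v=0$.

Let $\xi_i$ be the rotation field about $L_i$, and put $w_i=\partial K/\partial\theta_i$. Let $d_i$ be the maximal Jacobian rank of the tail $K_i=g_i(\theta_i)\cdots g_n(\theta_n)x$. Hats denote the corresponding objects of the schema. A posture is *generic* if it avoids the zeros of finitely many nonzero analytic functions arising in the argument. Generic postures form an open dense set.

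### A.1. Three lemmas

The first lemma is classical.

**Lemma 1.** *Rotation fields about lines that are not all equal generate:*

- *the algebra $\mathfrak{so}(3)$ of rotations about $O$, if the lines pass through a point $O$;*
- *the algebra $\mathfrak{se}(2)$ of planar motions perpendicular to the lines, if they are parallel;*
- *$\mathfrak{se}(3)$ otherwise.*

*In each of these algebras, an ideal containing a rotation field is the whole algebra.*

*Proof.* For two parallel lines, the sum or difference of the fields is a nonzero translation, and a bracket gives a second, independent one.

If the lines are not all parallel, the parts $\omega$ generate $\mathfrak{so}(3)$. The translations in the generated algebra then form a rotation-invariant space, which is $\mathbb R^3$ or $0$. In the first case the algebra is $\mathfrak{se}(3)$, so the lines share no point. In the second it is isomorphic to $\mathfrak{so}(3)$ and generates a compact group. This group fixes the centroid of an orbit, which therefore lies on every line.

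As for ideals, $\mathfrak{so}(3)$ is simple. In the other two algebras, brackets starting from a rotation field produce all the translations of the algebra. The quotient by the translations is one-dimensional or simple, and the rotation field is nonzero in it. ∎

**Lemma 2.** *In a reduced chain no $w_i$ vanishes identically, and $d_n=1$. For $i<n$, we have $d_i=2$ if $i=n-1$ or $L_i,\dots,L_n$ is a bundle, and $d_i=3$ otherwise.*

*Proof.* Joint $n$ moves the hand on a circle, which lies on no axis. This proves the first sentence. If $d_{n-1}=1$, rotations about $L_{n-1}$ preserve this circle and hence its axis, which forces $L_{n-1}=L_n$. So $d_{n-1}=2$. A bundle keeps the hand on a sphere or a plane, so it also gives rank 2.

Conversely, let $i\le n-2$ and $d_i=2$. Let $\Sigma$ be a small piece of the surface traced by $K_{n-1}$. The fields $\xi_i,\dots,\xi_{n-1}$ are tangent to $\Sigma$, so they do not generate $\mathfrak{se}(3)$. By Lemma 1, $L_i,\dots,L_{n-1}$ is a bundle, and $\Sigma$ lies in a sphere about its centre or in a plane perpendicular to it. Since $\Sigma$ contains arcs traced by joint $n$, the last axis belongs to the same bundle. ∎

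Write $\mathcal T=\operatorname{span}\{1,\cos,\sin\}$.

**Lemma 3.** *Let $\chi$ be smooth on an interval, with $\chi'\neq0$. Suppose that $P,Q,\hat P,\hat Q\in\mathcal T$, with $P$ nonconstant and $Q\not\equiv0$, satisfy*

$$\hat P(\chi(t))=P(t),\qquad \hat Q(\chi(t))=\chi'(t)\,Q(t).$$

*Then $\chi(t)=\pm t+\mathrm{const}$.*

*Proof.* After shifting $t$ and $\chi$, the first equation reads $\cos\chi=\alpha\cos t+\beta$ with $\alpha\ne0$. Differentiating and multiplying by $Q$ gives

$$\alpha\sin t\;Q(t)=\sin\chi\;\hat Q(\chi).$$

On a subinterval where neither sine vanishes, put $u=\cos t$, $A=1-u^2$ and $B=1-(\alpha u+\beta)^2$. The identity becomes

$$\ell(u)\sqrt A+\gamma A=\hat\ell(u)\sqrt B+\hat\gamma B,$$

where $\ell,\hat\ell$ are affine, $\gamma,\hat\gamma$ are constants, and $(\ell,\gamma)\ne(0,0)$.

Both quadratics have simple roots. If they were not proportional, none of $A$, $B$, $AB$ would be a square, so $1,\sqrt A,\sqrt B$ would be independent over $\mathbb R(u)$. We would get $\ell=0$ and $\gamma A=\hat\gamma B$, hence $\gamma=0$, a contradiction.

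Thus $B(\pm1)=0$, which gives $\beta=0$ and $\alpha=\pm1$. So $\cos\chi=\pm\cos t$ and $|\chi'|=1$. ∎

### A.2. Reduction to a local statement

Let $K$ be reduced and not exceptional, and assume (2). It suffices to show that every box in $U$ contains a smaller box on whose image $\Phi$ agrees with a similarity $S$.

Indeed, a similarity preserves the central angles of the arcs traced by each joint. So $|\psi_i'|=1$ on a dense set, and $\psi_i(t)=\pm t+\text{const}$ throughout. Then $\hat K\circ\psi$ and $S\circ K$ are analytic and agree on an open set, hence on $U$.

We may therefore shrink the box, take a generic posture as zero, and arrange $\psi(0)=0$. We may also compose $\Phi$ and $\hat K$ with a common similarity. Put

$$d=d_1,\qquad k=\max\{i:d_i=d\}.$$

By Lemma 2, $k=1$ exactly for the exceptional chains of type (A). So $2\le k\le n-1$, and $d_{k+1}=d-1$.

Near the zero posture, the image of $K$ is a $d$-dimensional manifold $M$. Each of $K_1,\dots,K_k$ covers a neighbourhood of $x$ in $M$. Differentiating (2) gives

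$$d\Phi\,w_i=\psi_i'\,\hat w_i. \tag{A.1}$$

### A.3. The first $k$ joints

We show that near $x$ in $M$ there are constants $\kappa_i\ne0$ with

$$d\Phi\;\xi_i=\kappa_i\,\hat\xi_i\circ\Phi\qquad(1\le i\le k). \tag{A.2}$$

For $\theta_1=\dots=\theta_{i-1}=0$, equation (A.1) says that $d\Phi\,\xi_i(p)=\psi_i'(\theta_i)\hat\xi_i(\Phi(p))$ at $p=K_i(\theta_i,\dots,\theta_n)$. If $i<k$, we can set $\theta_i=0$ and still cover a neighbourhood of $x$. This proves (A.2) for $i<k$. For $i=k$ we must show that $\psi_k'$ is constant.

Choose a set $J$ of $d-1$ indices above $k$ such that $w_k$ and $(w_j)_{j\in J}$ form a basis of the tangent space of $M$. Write

$$w_{k-1}=c_kw_k+\sum_{j\in J}c_jw_j.$$

By (A.1), the corresponding vectors of the schema are independent, and the corresponding coefficients satisfy

$$\psi_{k-1}'\,\hat c_j=\psi_j'\,c_j\qquad(j\in J\cup\{k\}). \tag{A.3}$$

Set $\theta_1=\dots=\theta_{k-1}=0$, fix $\theta_{k+1},\dots,\theta_n$, and let $t=\theta_k$ vary. Put $y=K_{k+1}(\theta_{k+1},\dots,\theta_n)$. Place the origin on $L_k$, let $a$ be its direction, and write $R_t=g_k(-t)$ and $\xi_{k-1}(p)=\omega\times p+v$.

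Applying $R_t$ makes $w_k$ and the $w_j$, $j\in J$, independent of $t$. It turns $w_k$ into $a\times y$, and $w_{k-1}$ into

$$\eta_t(y)=(R_t\omega)\times y+R_tv.$$

Hence every $c_j$ belongs to $\mathcal T$ as a function of $t$. Likewise, every $\hat c_j$ belongs to $\mathcal T$ as a function of $\psi_k(t)$. We need two further facts.

*Some $c_j$ with $j\in J$ is nonconstant.* Otherwise $\eta_t(y)$ is constant modulo $a\times y$. Then both

$$a\cdot\eta_t(y)=(y\times a)\cdot R_t\omega\qquad\text{and}\qquad y\cdot\eta_t(y)=y\cdot R_tv$$

are constant. Since $y\notin L_k$, both $\omega$ and $v$ are parallel to $a$. As $\omega\cdot v=0$, we get $v=0$ and $L_{k-1}=L_k$, a contradiction.

*For some choice of the fixed angles, $c_k\not\equiv0$.* Otherwise the fields $\eta_t$, for small $t$, are tangent to the $(d-1)$-dimensional manifold traced by $K_{k+1}$. So are their derivatives at $t=0$, which are $\pm(\operatorname{ad}\xi_k)^l\xi_{k-1}$ for $l\ge0$. The subalgebra that these generate is stable under brackets with $\xi_{k-1}$ and $\xi_k$, so it is an ideal of the algebra generated by those two fields. By Lemma 1 it contains $\xi_k$. Then $\xi_k$ is tangent to that manifold, contradicting the choice of basis.

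With these choices, $\psi_{k-1}'$ and $\psi_j'$ for $j\in J$ do not depend on $t$. By (A.3), Lemma 3 applies with $\chi=\psi_k$, $P=c_j$ and $Q=c_k$. This proves (A.2).

### A.4. Three normal forms

Let $\mathfrak g$ be generated by $\xi_1,\dots,\xi_k$, and $\hat{\mathfrak g}$ by $\hat\xi_1,\dots,\hat\xi_k$. An element of $\mathfrak{se}(3)$ is determined by its restriction to a surface. By (A.2), $\Phi$ therefore induces an isomorphism $\mathfrak g\to\hat{\mathfrak g}$, and the two algebras have the same type in Lemma 1.

*Type $\mathfrak{se}(3)$.* Here $d=3$. The translations form the largest solvable ideal, so they map to translations and $\Phi$ is affine. Its linear part $A$ normalizes $\mathfrak{so}(3)$. Then $A^TA$ commutes with $\mathfrak{so}(3)$ and is scalar, so $\Phi$ is a similarity.

*Type $\mathfrak{so}(3)$.* Put both centres at $O=0$. Every automorphism of $\mathfrak{so}(3)$ comes from a rotation, so we may assume $d\Phi_p(\omega\times p)=\omega\times\Phi(p)$ for all $\omega$. Taking $\omega=p$ shows that $\Phi(p)$ is parallel to $p$. Also, $|\Phi|$ is locally constant on spheres about $O$. Composing with $-I$ if necessary,

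$$\Phi(p)=f(|p|)\,p/|p|,\qquad f>0. \tag{A.4}$$

*Type $\mathfrak{se}(2)$.* Use coordinates $(z,h)\in\mathbb R^2\times\mathbb R$, with both $L_1$ and $\hat L_1$ equal to the vertical axis. The horizontal translations form the derived algebra, so $\Phi(z,h)=(Az+b(h),f(h))$ with $A$ constant and invertible.

Let $N$ be the quarter turn of the plane. Equation (A.2) for $i=1$ reads $ANz=\kappa_1N(Az+b(h))$. Hence $b=0$ and $ANA^{-1}=\pm N$, so $A$ is conformal. After a similarity,

$$\Phi(z,h)=(z,f(h)). \tag{A.5}$$

If $d=2$, then $|p|$ or $h$ is constant on $M$, and we are done. It remains to treat (A.4) and (A.5) for $d=3$, where $f'\ne0$.

### A.5. Concurrent first axes

Let $L_j$ be the first axis that misses $O$. It exists because $d=3$, and $j<n$ because (B) fails. Set $\theta_1=\dots=\theta_{j-1}=0$. The tail $K_j$ sweeps a surface made of circular arcs with axis $L_j$, and $\Phi$ maps them to circular arcs with axis $\hat L_j$. Let $\Pi$ be the plane through $O$ perpendicular to $L_j$.

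*Case 1: the surface is not contained in $\Pi$.* Take one of its circles outside $\Pi$. It has equations

$$e\cdot p=1,\qquad |p|^2=b\cdot p,$$

and the cone over it with vertex $O$ is given by the nondegenerate form $q(p)=|p|^2-(e\cdot p)(b\cdot p)$. By (A.4), the image arc lies on this cone, in a plane missing $O$. Its circle has analogous data $\hat e,\hat b,\hat q$.

The two cones share an open piece, so $\hat q$ is proportional to $q$. Both forms have middle eigenvalue 1, so they are equal. Therefore $\hat e$ is parallel to $e$ or to $b$. (These are Apollonius' two families of circular sections.) From $\hat e\cdot\Phi(p)=1$ we obtain $f(r)=cr$ or $f(r)=c/r$ along the arc. Since $O\notin L_j$, the values of $r$ fill an interval. The first alternative is the desired conclusion.

Suppose that $f(r)=c/r$. On polynomials of the form $\alpha|p|^2+\beta\cdot p+\gamma$, define $TF(p)=|p|^2F(cp/|p|^2)$. This is a linear bijection with $T1=|p|^2$. It takes the polynomials vanishing on an image circle to those vanishing on the original circle.

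Those polynomials that are invariant under rotation about a line $L$ form a three-dimensional space $W(L)$. Those vanishing on a given circle with axis $L$ form a plane in $W(L)$, and two different circles give different planes. Using two neighbouring arcs, we get $TW(\hat L_j)=W(L_j)$. Since $1\in W(\hat L_j)$, we have $|p|^2\in W(L_j)$. This means $O\in L_j$, a contradiction.

*Case 2: the surface lies in $\Pi$.* It covers an open subset of $\Pi$, on which $\Phi$ takes concentric arcs to concentric arcs. In polar coordinates $(r,\beta)$, let the two centres be $(s,0)$, with $s>0$, and $(\hat s,\beta_0)$. The squared distances

$$r^2-2rs\cos\beta+s^2\qquad\text{and}\qquad f^2-2f\hat s\cos(\beta-\beta_0)+\hat s^2$$

have vanishing Jacobian determinant. Thus

$$rsf'\,\big(f-\hat s\cos(\beta-\beta_0)\big)\sin\beta=f\hat s\,(r-s\cos\beta)\sin(\beta-\beta_0).$$

For fixed $r$ this holds on an interval of $\beta$, hence for all $\beta$. Since $ff'\neq0$, we have $\hat s\ne0$. Comparing second harmonics gives $rf'=f$. So $f(r)=cr$ on an interval, as required.

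### A.6. Parallel first axes

If $L_i(\theta)$ is vertical for all $\theta$, then so is $L_{i-1}(\theta)$, since otherwise joint $i-1$ would tilt it. All earlier axes are then vertical too. As $d=3$, the last axis is not always vertical.

*Case 1: the last axis is not always horizontal.* Generically it is oblique, and the circle of joint $n$ projects onto a noncircular ellipse in the horizontal plane. That ellipse determines the circle up to a vertical translation and a reflection in a horizontal plane. By (A.5), the schema's circle projects onto the same ellipse. So $f(h)=\pm h+\text{const}$ on an interval, as required.

*Case 2: the last axis is always horizontal.* Let $h_0(\theta)$ be its height. If $h_0$ were constant, joint $n-1$ would move points of the last axis on horizontal circles. Then $L_{n-1}(\theta)$ would always be vertical, and (C) would hold. So $h_0$ takes infinitely many values near the zero posture.

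Near this generic posture, the arcs of joint $n$ are graphs over a common interval of heights:

$$s=\pm\sqrt{\rho^2-(h-h_0)^2}.$$

Here $\rho$ is their fixed radius and $s$ is the horizontal coordinate measured from the centre. Each image arc lies in the same vertical plane and satisfies $(s-\delta)^2+(f(h)-\hat h_0)^2=\hat\rho^2$ for some $\delta,\hat h_0,\hat\rho$. Therefore

$$2\delta s=(f-\hat h_0)^2-(h-h_0)^2+\text{const}. \tag{A.6}$$

The right-hand side lies in the fixed space spanned by $1,h,h^2,f,f^2$. The functions $\sqrt{\rho^2-(h-h_0)^2}$ for distinct $h_0$ are linearly independent. Indeed, a linear relation would continue analytically up to the smallest endpoint $h_0+\rho$, where only one term has unbounded slope. Hence $\delta\ne0$ can occur for at most five values of $h_0$.

Take two other values and subtract their equations (A.6). This shows that $f$ is affine. The coefficient of $h^2$ in (A.6) then gives $f'=\pm1$.

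Every chain that is not exceptional is therefore self-calibrating.

### A.7. The exceptional chains

In all three cases $d=3$, so the image of every box has interior.

*Type (A).* Near a generic zero posture, $K_2$ traces a surface $\Sigma$, and $(t,y)\mapsto g_1(t)y$ is a local diffeomorphism from $\mathbb R\times\Sigma$ to space. Replace $L_1$ by a nearby line $\hat L_1$, keep the rest of the chain, and define

$$\Phi(g_1(t)y)=\hat g_1(t)y,\qquad\psi=\mathrm{id}.$$

Then $\Phi$ is a local diffeomorphism and (2) holds. A similarity fixing $\Sigma$ pointwise is the identity or the reflection in a plane containing $\Sigma$. Hence at most two choices of $\hat L_1$ give a trivial distortion.

*Type (B).* Put $O=0$, and let $\Gamma$ be the circle traced by $K_n$. Maps of the form (A.4) commute with the first $n-1$ joints. It suffices to find one with $f$ not of the form $cr$ that takes an arc of $\Gamma$ to a circular arc. The image arc then defines the last joint of the schema, and its central angle defines $\psi_n$.

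If $O\notin\Gamma$, take inversion in a sphere about $O$. If $O\in\Gamma$, then $\Gamma$ can be written as $c(t)$ in (5), and (6) gives such a map with $\psi=\mathrm{id}$.

*Type (C).* Maps of the form (A.5) commute with the first $n-1$ joints. The circle $\Gamma$ is vertical; let it have radius $\rho$ and centre at height 0. For $\hat\rho>\rho$ and $h>0$, take $f(h)=\sqrt{h^2+\hat\rho^2-\rho^2}$. This maps the upper arc of $\Gamma$ to a concentric arc of radius $\hat\rho$, and gives a nontrivial absorbed distortion. ∎

## Appendix B. Proofs of Theorems 2–5

### B.1. Proof of Theorem 2

Section A.7 supplies the required distortions. By Theorem 1, it remains to consider exceptional chains not of type (A) that are of type (B) with $O\notin\Gamma$, or of type (C). For these, $2\le k\le n-2$, so Sections A.2–A.4 give (A.4) or (A.5), respectively. Let $c(t)$ and $\hat c(t)$ be the circles traced by the last joints. Their components belong to $\mathcal T$.

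In type (B), write $c=q+u\cos t+u'\sin t$ with $u,u'$ independent. With $\zeta=e^{it}$, the vectors $P=\zeta c$ and $\hat P=\zeta\hat c$ are polynomials in $\zeta$. We have $\deg P=2$, $\deg\hat P\le2$ and $P(0)\ne0$.

A nonzero complex root of $P$ would solve $q+u\cos t+u'\sin t=0$. Independence of $u,u'$ would force $\cos t$ and $\sin t$ to be real, putting $O$ on $\Gamma$. So the components of $P$ are coprime.

By (A.4), $\hat P=\nu P$ on an arc, where $\nu=f(|c|)/|c|$. Bézout's identity shows that $\nu$ is a polynomial in $\zeta$, and the degrees show that it is constant. Since $|c|$ is nonconstant, $f(r)/r$ is constant on an interval.

In type (C), $c$ and $\hat c$ have equal horizontal parts on an interval, hence for all $t$. The largest horizontal speed on such a circle equals its radius. The radii, and thus the speeds, are therefore equal. The vertical speeds then agree in absolute value, so $f'=\pm1$ on an interval.

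In both cases Section A.2 shows that the distortion is trivial. ∎

### B.2. Proof of Theorem 3

The hypothesis implies that $K$ is not exceptional, that $d=3$, and that $\xi_1,\dots,\xi_k$ generate $\mathfrak{se}(3)$. Take a generic zero posture in $U$.

Let $\mathcal F$ be the closed subspace of $L^2(U,\mathbb R^3)$ consisting of Borel functions of $K$. Near the zero posture $K$ is a submersion, so by Fubini's theorem a smooth element of $\mathcal F$ is locally a smooth function of $K$. We establish three facts.

**(i) A nonconstant chain in $\mathcal F$ has the form $S\circ K$.** Write it locally as $\Psi\circ K$. Differentiation gives $d\Psi\,\xi_i=\hat\xi_i\circ\Psi$ for $i\le k$. Hence every element of $\mathfrak{se}(3)$ is $\Psi$-related to a vector field, and its flow preserves $\ker d\Psi$.

The rotations about a point act irreducibly on its tangent space, so $d\Psi$ is zero or invertible at each point. Since the chain is analytic and nonconstant, $d\Psi$ is invertible somewhere. Theorem 1 and analyticity give the claim.

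**(ii) If a smooth variation of the axes and hand of $K$ has derivative $\dot K\in\mathcal F$, then $\dot K=V\circ K$ for an infinitesimal similarity $V$.** Write $\dot K=V\circ K$ locally. For $\theta_1=\dots=\theta_{i-1}=0$, differentiate $\partial_iK=\xi_i(K)$ along the variation. For $i\le k$ this gives, near $x$,

$$[\xi_i,V]=dV\,\xi_i-d\xi_i\,V=\dot\xi_i\in\mathfrak{se}(3).$$

By the Jacobi identity, $V$ normalizes $\mathfrak{se}(3)$. A derivation preserves the largest solvable ideal, which consists of the translations, so $dV$ is constant. Its symmetric part commutes with $\mathfrak{so}(3)$ and is scalar. Analyticity extends $\dot K=V\circ K$ to $U$.

**(iii) Chains form a closed set, and near $K$ their parameters are Lipschitz functions of the kinematic function.** All chains lie in a finite-dimensional space of trigonometric polynomials. For $F$ in this space, write

$$F(0,\dots,t,\dots,0)=q_i+u_i\cos t+u_i'\sin t,$$

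with $t$ in position $i$. If $F$ is a chain, its hand is $F(0)$ and $q_i$ lies on its $i$-th axis. A bounded sequence of chains therefore has a subsequence with convergent parameters, which proves closedness. Near $K$, the vector $u_i\times u_i'$ is nonzero and gives the direction of that axis. This proves the second claim.

Let $\mathcal S$ be the closed set consisting of the maps $S\circ K$ and the constants. We show that all chains satisfy

$$\operatorname{dist}(\hat K,\mathcal S)\le C'\operatorname{dist}(\hat K,\mathcal F). \tag{B.1}$$

Otherwise there are chains $K^l\notin\mathcal S$ with $\operatorname{dist}(K^l,\mathcal F)/\operatorname{dist}(K^l,\mathcal S)\to0$. Similarities leave this ratio unchanged, so we may give each $K^l$ mean 0 and norm 1. By (iii), a subsequence converges to a nonconstant chain in $\mathcal F$. By (i), this limit is some $S\circ K$.

For large $l$, a nearest point of $\mathcal S$ to $K^l$ has the form $S^l\circ K$, and $S^l\to S$. Replace $K^l$ by $(S^l)^{-1}\circ K^l$. Now $K^l\to K$, and $K^l-K$ is orthogonal to $V\circ K$ for every infinitesimal similarity $V$.

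A subsequence of $(K^l-K)/\|K^l-K\|$ converges to a unit vector. This vector lies in $\mathcal F$, because $K\in\mathcal F$ and the ratio above tends to 0. By (iii) it is the derivative of a variation of the parameters, so by (ii) it equals some $V\circ K$. It is then orthogonal to itself, which is impossible.

This proves (B.1). The triangle inequality gives (3) with $C=2C'+1$. ∎

### B.3. Proof of Theorem 4

Write $K=ru$ and $\hat K\circ\psi=\hat r\hat u$, with $r,\hat r>0$ and unit vectors $u$ and $\hat u=\varphi(u)$. Let $\xi_1(p)=\omega\times p+v$, where $v\ne0$ since $0\notin L_1$. Let $v_u$ be the component of $v$ perpendicular to $u$. Differentiating (4) in $\theta_1$ gives

$$d\varphi_u\big(\omega\times u+v_u/r\big)=\psi_1'\,\big(\hat\omega\times\hat u+\hat v_{\hat u}/\hat r\big).$$

At a generic posture $K$ is a submersion and

$$\det(u,\omega\times u,v)=-(u\cdot\omega)(u\cdot v)\ne0.$$

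We can therefore vary $r$ with $u$ fixed, and the direction of the left-hand side then changes. So $\hat\omega\times\hat u$ and $\hat v_{\hat u}$ are independent. Taking the ratio of the coordinates in this basis expresses $\hat r$ as a nonconstant fractional linear function of $r$, with coefficients smooth in $u$.

Near each generic posture, (2) thus holds for the local diffeomorphism $\Phi(ru)=\hat r(r,u)\varphi(u)$. Theorem 1 and the argument of Section A.2 give the stated form of $\psi$ and $\hat K\circ\psi=S\circ K$ on $U$. Finally, $S$ maps two distinct lines through the origin to lines through the origin, so $S(0)=0$. ∎

### B.4. Proof of Theorem 5

We first show that for any reduced chain with $d=3$ and $k\ge2$, the first joint of the schema must be joint 1. Work near a generic zero posture, and suppose that it is joint $i>1$.

By (A.1), the arcs traced by joint $i$ of the body are the integral curves of a single line field near $x$, spanned by the pullback of $\hat\xi_i$. Let $j\le\min(i-1,k)$. The arcs with $\theta_1=\dots=\theta_{j-1}=0$ cover a neighbourhood of $x$, and small rotations about $L_j$ take them to arcs of the same kind. So $\xi_j$ preserves the line field.

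If $i\le k$, the arcs with $\theta_1=\dots=\theta_{i-1}=0$ already cover a neighbourhood of $x$. All the integral curves then have axis $L_i$. Invariance under $\xi_{i-1}$ forces $L_{i-1}=L_i$, a contradiction.

If $i>k$, the line field is preserved by the algebra generated by $\xi_1,\dots,\xi_k$. By Lemma 1, this algebra contains a rotation field about a line through $x$. An invariant line field is tangent to that line, so the integral curve through $x$ is straight. This is again a contradiction.

Now freeze joint 1 and repeat the argument. The first $k-1$ joints of the schema are thus $1,\dots,k-1$, in that order. The first paragraph of Section A.3 gives (A.2) for $i<k$. By hypothesis $k\ge m+1$, so these fields generate $\mathfrak{se}(3)$. The first case of Section A.4 and the argument of Section A.2, neither of which uses the order of the remaining joints, show that the distortion is trivial.

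The axes of the schema are therefore $S(L_i(\theta))$. The line $L_{i+1}(\theta)$ varies with $\theta_i$, and an axis can only be moved by earlier joints. So joint $i$ precedes joint $i+1$ in the schema for every $i$. ∎

## References

1. D. J. Bennett, D. Geiger and J. M. Hollerbach. Autonomous robot calibration for hand-eye coordination. *International Journal of Robotics Research*, 10(5):550–559, 1991.
2. D. J. Bennett and J. M. Hollerbach. Autonomous calibration of single-loop closed kinematic chains formed by manipulators with passive endpoint constraints. *IEEE Transactions on Robotics and Automation*, 7(5):597–606, 1991.
3. R. W. Brockett. Robotic manipulators and the product of exponentials formula. In *Mathematical Theory of Networks and Systems*, pages 120–129. Springer, 1984.
4. X. Chen and N. Tan. Analytic robot self-model: learning screw-axis kinematics for rendering and model-based control. arXiv:2610.15558, 2026.
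5. F. Espuny and J. I. Burgos Gil. Generic self-calibration of central cameras from two rotational flows. *International Journal of Computer Vision*, 91(2), 2011.
6. G. Friesecke, R. D. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Communications on Pure and Applied Mathematics*, 55(11):1461–1506, 2002.
7. M. Hersch, E. Sauser and A. Billard. Online learning of the body schema. *International Journal of Humanoid Robotics*, 5(2):161–181, 2008.
8. J. M. Hervé. Analyse structurelle des mécanismes par groupe des déplacements. *Mechanism and Machine Theory*, 13(4):437–450, 1978.
9. J. M. Hollerbach and C. W. Wampler. The calibration index and taxonomy for robot kinematic calibration methods. *International Journal of Robotics Research*, 15(6):573–591, 1996.
10. A. Laflaquière and M. Garcia Ortiz. Unsupervised emergence of egocentric spatial structure from sensorimotor prediction. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.01401.
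11. A. Laflaquière, J. K. O'Regan, S. Argentieri, B. Gas and A. V. Terekhov. Learning agent's spatial configuration from sensorimotor invariants. *Robotics and Autonomous Systems*, 71:49–59, 2015.
12. D. Nistér, H. Stewénius and E. Grossmann. Non-parametric self-calibration. In *Proceedings of the IEEE International Conference on Computer Vision*, 2005.
13. D. Philipona, J. K. O'Regan and J.-P. Nadal. Is there something out there? Inferring space from sensorimotor dependencies. *Neural Computation*, 15(9):2029–2049, 2003.
14. K. Stepanova, T. Pajdla and M. Hoffmann. Robot self-calibration using multiple kinematic chains: a simulation study on the iCub humanoid robot. *IEEE Robotics and Automation Letters*, 4(2), 2019. arXiv:1805.07263.
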